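# A Sharp Order Barrier for Zero-Stable Linear Multistep Methods with Localized Discovery Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear multistep method (LMM) is used to learn a vector field without auxiliary conditions, the grid solutions are in general not unique. Liu and Gu showed that, under a root condition, the nonuniqueness for Adams schemes is confined to exponential boundary layers. This paper asks how high the order of an LMM can be if its layers have a prescribed width and the method is also zero-stable, so that it can simulate the field that it has learned. Let $\theta_0$ and $\theta_T$ be the prescribed decay rates of the initial and terminal layers. We prove that the maximal order of such an $M$-step method is asymptotic to
$$\Big(\frac{2(1+\theta_0)}{(1-\theta_0)D(\theta_T)}\,M\log M\Big)^{1/2},$$
where $D$ is an explicit series with $D(0)=1$. First, we show that no method exceeds this order asymptotically. Second, we construct explicit, strongly stable methods that attain it. The constant grows like the square root of the width of the initial layer, but exponentially in the width of the terminal layer. As a special case, the shortest zero-stable backward or look-ahead differentiation formula of order $p$ has $(1+o(1))\,p^2/(4\log p)$ steps.

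## 1. Introduction

In the discovery of dynamics, one observes a solution of
$$\dot{\boldsymbol x}(t)=\boldsymbol f(\boldsymbol x(t)),\qquad 0<t\le T,$$
at the times $t_n=nh$, $h=T/N$, and seeks the unknown field $\boldsymbol f$. An $M$-step LMM turns the samples $\boldsymbol x_n$ into the equations
$$\sum_{m=0}^M\alpha_m\boldsymbol x_{n-m}=h\sum_{m=0}^M\beta_m\hat{\boldsymbol f}(\boldsymbol x_{n-m}),\qquad M\le n\le N,\tag{1.1}$$
for an approximation $\hat{\boldsymbol f}$, typically a neural network [12]. Keller and Du [8] showed that the stability of this inverse problem is governed by the discovery polynomial $\sigma(z)=\sum_m\beta_mz^{M-m}$. Error estimates for networks were obtained in [5, 14].

For Adams–Bashforth (A-B) and Adams–Moulton (A-M) schemes with $M\ge2$, (1.1) does not determine the grid values of $\hat{\boldsymbol f}$. Liu and Gu [11] proved that, under root conditions on $\sigma$, the difference $(d_i)$ of two solutions obeys an estimate of the form
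$$|d_i|\le C\big(\theta^iE_0+\theta^{N-i}E_T\big).$$
Here $E_0$ and $E_T$ measure the endpoint values, and the second term is absent in the A-B case. A rate $\theta$ corresponds to a layer of about $1/\log(1/\theta)$ grid points. Their A-B rates increase from $0.3333$ at $M=2$ to $0.9829$ at $M=6$, which suggests designing other high-order schemes whose layers remain thin.

Thin layers alone are easy to obtain, since backward differentiation formulas (BDF) have a trivial kernel. However, one also wants to run the scheme forward with the learned field. The data solve that forward recursion exactly when (1.1) holds, so they are reproduced with no $O(h^p)$ error. This is robust to starting and rounding errors only if the scheme is zero-stable [6, Chap. III], and BDF is not zero-stable for $M\ge7$ [2]. We are led to the following question.

> What is the largest order $p^*(M;\theta_0,\theta_T)$ of a zero-stable $M$-step method whose discovery kernel decays at rate $\theta_0$ from the initial indices and at rate $\theta_T$ from the terminal indices?

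To state the answer, set $D(0)=1$ and, for $0<\theta<1$ and $\delta=\log(1/\theta)$,
$$D(\theta)=1+2\sum_{n\ge1}(-1)^n\frac{n\delta}{\sinh n\delta}=\frac{\pi^2}{\delta}\sum_{j\ge0}\operatorname{sech}^2\frac{(2j+1)\pi^2}{2\delta}.\tag{1.2}$$
The two series agree by Poisson summation, and they show that $D$ is continuous and positive on $[0,1)$. For all fixed $\theta_0,\theta_T\in[0,1)$, we prove that
$$p^*(M;\theta_0,\theta_T)\sim\sqrt{\frac{2K}{D(\theta_T)}\,M\log M}\quad(M\to\infty),\qquad K=\frac{1+\theta_0}{1-\theta_0}.\tag{1.3}$$

The first main result is the upper bound in (1.3). It shows that the widening of the layers is unavoidable for every zero-stable family whose order is proportional to its step number.

The second main result is a matching construction, which shows that the two ends of the trajectory play different roles. As the width $\ell$ grows, an initial layer alone allows a constant asymptotic to $2\sqrt\ell$ in front of $\sqrt{M\log M}$. Layers of that width at both ends allow a constant asymptotic to $\pi^{-1}e^{\pi^2\ell/2}$.

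The closest earlier results concern the forward problem. Dahlquist's first barrier [4] gives $p\le M+2$ under zero-stability alone, and we know of no bound of smaller growth for the present class. Cryer's theorem [2] excludes order $M\ge 7$ when $\sigma(z)=z^M$. His schemes in [3] reach order $M$ with an $M$-fold root of $\sigma$ inside the disc, but that root tends to $1$. Uhlig [13] found zero-stable look-ahead formulas, for which $\sigma(z)=z^{M-1}$, by numerical search, with truncation error orders up to $8$. For implicit schemes with $\theta_T=0$, the rate $\theta_0$ bounds the damping factor at infinity. Jensen, Lóczi and Ketcheson [7] recently optimized second-order A-stable schemes under such a bound.

We borrow the Cayley transformation from [4] and the use of a multiple root of $\sigma$ from [3]. The scale $p^2/M$ is familiar from extremal problems for polynomials with a multiple zero on the unit circle [1, 10]. Those problems constrain the size of a polynomial. Zero-stability constrains its zeros instead, and this produces the logarithm in (1.3).

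Section 2 fixes notation and introduces a weight on an annulus. Section 3 proves the barrier, and Section 4 constructs the schemes. Section 5 gives consequences and numerical values of the constant, and Section 6 concludes.

## 2. Preliminaries and notation

The coefficients in (1.1) are real and $\alpha_0\neq0$. Trailing coefficients may vanish, so $p^*$ is nondecreasing in $M$. In Sections 3 and 4, constants $C$ may depend on the parameters fixed beforehand, but never on $M$.

### 2.1. Localized schemes

Write
$$a(\zeta)=\sum_{m=0}^M\alpha_m\zeta^m,\qquad b(\zeta)=\sum_{m=0}^M\beta_m\zeta^m,$$
so that $\sigma(z)=z^Mb(1/z)$. The scheme is *zero-stable* if $a$ has no zeros in $|\zeta|<1$ and only simple zeros on $|\zeta|=1$. It is *strongly stable* if, in addition, $1$ is its only zero on the circle.

We call the scheme *$(\theta_0,\theta_T)$-localized* if every root $\lambda$ of $\sigma$ satisfies $|\lambda|\le\theta_0$ or $\theta_T|\lambda|\ge1$. Equivalently,
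$$b(\zeta)=0\quad\Longrightarrow\quad|\zeta|\le\theta_T\ \text{ or }\ \theta_0|\zeta|\ge1.\tag{2.1}$$
We define $p^*(M;\theta_0,\theta_T)$ as the largest order of a zero-stable, $(\theta_0,\theta_T)$-localized $M$-step scheme.

This root condition describes the boundary layers exactly. A kernel vector is a solution of $\sum_m\beta_md_{n-m}=0$, $M\le n\le N$, on the indices involved in these equations. Let $E_0$ and $E_T$ be the sums of $|d_i|$ over the first and last $M$ such indices.

**Proposition 2.1.** *A scheme with $b\not\equiv0$ is $(\theta_0,\theta_T)$-localized if and only if, for all $\theta_0'\in(\theta_0,1)$ and $\theta_T'\in(\theta_T,1)$, its kernel vectors satisfy*
$$|d_i|\le C\big((\theta_0')^iE_0+(\theta_T')^{N-i}E_T\big)$$
*with $C$ independent of $N$ and of the vector.*

*Proof.* The estimate follows as in [11, Theorem 3.4]. The eigenvalues of the companion matrix of the recurrence are the nonzero roots of $\sigma$. The stable spectral component is propagated forward from the initial indices, with spectral radius at most $\theta_0$. The unstable component is propagated backward from the terminal indices, with spectral radius at most $\theta_T$.

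Conversely, suppose that a root satisfies $\theta_0'<|\lambda|<1/\theta_T'$. Apply the estimate to the real and imaginary parts of $\lambda^i$, with $N$ even and $i=N/2$. This gives $1\le C\big((\theta_0'/|\lambda|)^{N/2}+(\theta_T'|\lambda|)^{N/2}\big)$, which fails for large $N$. ∎

### 2.2. The order conditions

We use the variables
$$w=\frac{1+\zeta}{1-\zeta},\qquad u=\frac1w,\qquad s=-\log\zeta=\log\frac{w+1}{w-1}=2\operatorname{artanh}u,$$
and keep the same name for a function in each of them. The unit disc corresponds to $\operatorname{Re}w>0$. The branch cut of $s$ is the negative $\zeta$-axis, that is, $w\in[-1,1]$.

A localized scheme has $b(1)\ne0$. Put $R=a/b$. The condition for order at least $p$ is $a(e^{-s})-sb(e^{-s})=O(s^{p+1})$, which becomes
$$\mathcal E:=\frac Rs-1=O(u^p)\qquad(u\to0).\tag{2.2}$$

### 2.3. A weight on the annulus

Fix $\vartheta\in(0,1)$ and let $\delta=\log(1/\vartheta)$. For $\vartheta\le|\zeta|\le1$, $\zeta\neq1$, define
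$$S(\zeta)=w+2\sum_{n\ge1}\frac{\vartheta^{2n}}{1-\vartheta^{2n}}(\zeta^n-\zeta^{-n}),\qquad\omega=1+\frac{\log|\zeta|}\delta,\qquad P=\operatorname{Re}S+\omega-1.$$
Here $S$ is Villat's classical kernel, $P$ is the Poisson kernel of the annulus with pole at $1$, and $\omega$ is the harmonic measure of the outer circle. The next lemma explains why the same constant $D$ appears in both bounds.

**Lemma 2.2.** *We have $P\ge0$ and*
$$\operatorname{Re}w-\frac{1+\vartheta}{1-\vartheta}\le P\le\operatorname{Re}w.\tag{2.3}$$
*The quotient $P/\omega$ extends continuously to $|\zeta|=\vartheta$, and*
$$P/\omega\ge D(\vartheta)\ \text{ on }|\zeta|=\vartheta,\qquad P/\omega\le D(\vartheta)\ \text{ on }[-1,-\vartheta].\tag{2.4}$$

*Proof.* For $0<x\le\delta$, expanding $w$ in powers of $\zeta$ gives
$$P(e^{-x+iy})=1-\frac x\delta+2\sum_{n\ge1}\frac{\sinh n(\delta-x)}{\sinh n\delta}\cos ny.$$
Thus $P$ vanishes on the inner circle, and $P/\omega$ extends continuously to that circle with value $D(\vartheta)$ at $y=\pi$. By its definition, $P$ also vanishes on the outer circle away from $1$. The function $P-\operatorname{Re}w$ is harmonic on the closed annulus, so the maximum principle gives (2.3). In particular $P$ is bounded below, and hence $P\ge0$.

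For $0<c<\pi$, consider $P(re^{i(c-t)})-P(re^{i(c+t)})$ on the half-annulus $\vartheta<r<1$, $0<t<\pi$. It is harmonic, bounded below, and zero on the boundary except at one point. It is therefore nonnegative. It follows that $P$ is nonincreasing in $y\in[0,\pi]$, so its minimum on each circle is at $y=\pi$. This proves the first inequality in (2.4).

At $y=\pi$ we now have $P_{xx}=-P_{yy}\le0$. Hence $x\mapsto P(-e^{-x})$ lies below its tangent at $x=\delta$, which is $D(\vartheta)(1-x/\delta)$. This proves the second inequality. ∎

For real $k>0$ and $M>1$, define the analytic weight
$$G_{k,M}(\zeta)=M^{kS(\zeta)-1}(-\zeta)^{\lfloor(k-1)\delta^{-1}\log M\rfloor}.$$
It has no zeros, is real on the real axis, and is positive on $[-1,-\vartheta]$. Moreover,
$$M^{kP-\omega}\le|G_{k,M}|\le\vartheta^{-1}M^{kP-\omega}.\tag{2.5}$$

## 3. The order barrier

Fix $k>0$. In this section we assume that, along a sequence $M\to\infty$, there are zero-stable, $(\theta_0,\theta_T)$-localized $M$-step schemes of order at least
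$$p=\big\lceil\sqrt{2kKM\log M}\,\big\rceil.\tag{3.1}$$
We shall deduce that $kD(\theta_T)\le1$. The order conditions force the logarithmic derivative of $R/s$ to be small far to the right in the $w$-plane. If $k$ is too large, this conflicts with the jump of $s$ across its cut.

### 3.1. Estimates near the principal root

Let $K_1=\max\{K,(1+\theta_T)/(1-\theta_T)\}$. Multiplying $a$ and $b$ by $(1+u)^M$ and using (2.2), we can write
$$R=2u\frac{A(u)}{B(u)},\qquad A(u)=\prod_{j=1}^{M-1}(1+\mu_ju),\qquad B(u)=\prod_{j=1}^M(1+\nu_ju).$$
Here $\nu_j=(\zeta_j+1)/(\zeta_j-1)$, where the $\zeta_j$ are the zeros of $b$, with $\zeta_j=\infty$ for each missing degree. Zero-stability and (2.1) give
$$\operatorname{Re}\mu_j\ge0,\qquad\operatorname{Re}\nu_j\le K,\qquad|\nu_j|\le K_1.$$
Set $L=KM/p$, so that $L\to\infty$ and $p/(2L)\ge k\log M$.

**Lemma 3.1.** *For every $k_1\in(0,k)$ there is $\varepsilon_0>0$ such that*
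$$\log|\mathcal E|\le-k_1(\log M)\operatorname{Re}w+o(p),\tag{3.2}$$
*uniformly for $\operatorname{Re}w\ge0$ and $\varepsilon_0L\le|w|\le3\varepsilon_0L$.*

*Proof.* We first bound $m=\max_j|\mu_j|$. Comparing the coefficients of $u$ and $u^2$ in $\log(R/s)=O(u^3)$ gives
$$\sum\mu_j=\sum\nu_j=:\tau\in[0,KM],\qquad\sum\mu_j^2=\sum\nu_j^2-\tfrac23.$$
Consequently,
$$\sum|\mu_j|^2=2\sum(\operatorname{Re}\mu_j)^2-\sum\mu_j^2\le CM(m+1).$$
For $|u|\le1/(2K_1)$, the function $\mathcal E$ is analytic and
$$\log|Bs/(2u)|=\tau\operatorname{Re}u+O(M|u|^2).\tag{3.3}$$
Since $\log|1+\mu u|\le\operatorname{Re}(\mu u)+\frac12|\mu u|^2$, we obtain on this disc
$$\log|1+\mathcal E|\le CM(m+1)|u|^2.\tag{3.4}$$

Suppose that $m\ge4K_1$. At a zero of $A$ of modulus $1/m$ we have $\mathcal E=-1$. The Schwarz lemma on $|u|\le2/m$, with (2.2) and (3.4), then gives $1\le2^{1-p}e^{CM/m}$. Thus $m\le CM/p$. The same bound holds trivially if $m<4K_1$.

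Now put $\xi=Lu$ and $U_M(\xi)=p^{-1}\log|1+\mathcal E|$. By (3.4), $U_M\le C|\xi|^2$ on discs that exhaust the plane. The Schwarz lemma gives $|\mathcal E|\le2e^{Cp}|\xi|^p$ for $|\xi|\le1$, so $U_M\to0$ on a fixed disc about $0$.

In $\operatorname{Re}\xi>0$, the functions $U_M$ are harmonic by zero-stability, and they are locally bounded above. By Harnack's inequality they form a normal family there. Every limit vanishes on an open set, and hence $U_M\to0$ locally uniformly in $\operatorname{Re}\xi>0$.

The zeros of $A$ lie in the closed left half-plane. Therefore $|A|$ does not decrease when $\xi$ is replaced by $|\operatorname{Re}\xi|+\varepsilon+i\operatorname{Im}\xi$, for any $\varepsilon>0$. With (3.3), this yields
$$U_M(\xi)\le\frac{\tau}{KM}\big(|\operatorname{Re}\xi|+\varepsilon-\operatorname{Re}\xi\big)+o(1).$$
Since $\varepsilon$ is arbitrary and $0\le\tau\le KM$, we conclude that
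$$p^{-1}\log|\mathcal E|+\operatorname{Re}\xi\le|\operatorname{Re}\xi|+o(1)\quad\text{locally uniformly in }\mathbb C.\tag{3.5}$$

To use the zero of order $p$ efficiently, we compare with the Debye exponent
$$V(\xi)=\operatorname{Re}\sqrt{1+\xi^2}+\log\Big|\frac\xi{1+\sqrt{1+\xi^2}}\Big|$$
on the plane slit along $\pm i[1,\infty)$. The function $V-\log|\xi|$ is harmonic there. Also, $V=0$ on the slits, and $V=|\operatorname{Re}\xi|+O(1/|\xi|)$ at infinity.

By (2.2), $p^{-1}\log|\mathcal E|+\operatorname{Re}\xi-V$ is subharmonic in the slit plane. By (3.5), it is at most $C/r+o(1)$ on the boundary of the slit disc of any fixed large radius $r$. As $r$ is arbitrary, the maximum principle gives
$$p^{-1}\log|\mathcal E|\le V(\xi)-\operatorname{Re}\xi+o(1)\quad\text{locally uniformly}.$$

For small $t=1/\xi=w/L$ with $\operatorname{Re}t\ge0$,
$$V(\xi)-\operatorname{Re}\xi=\operatorname{Re}\Big(\frac{\sqrt{1+t^2}-1}t-\operatorname{arsinh}t\Big)=-\Big(\frac12+O(|t|^2)\Big)\operatorname{Re}t.$$
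Indeed, the function in the first parentheses is imaginary on the imaginary axis and has derivative $-\frac12+O(t^2)$. Since $p/(2L)\ge k\log M$, (3.2) follows when $\varepsilon_0$ is small. ∎

We next transfer this estimate to bounded values of $w$. There $\mathcal E$ may be exponentially large, but the logarithmic derivative $\Phi=\frac{d}{dw}\log(R/s)$ is only of size $M$. In fact,
$$\Phi(w)=\sum_{j=1}^{M-1}\frac1{w+\mu_j}-\sum_{j=1}^M\frac1{w+\nu_j}+\int_{-1}^1\frac{v(x)}{w-x}\,dx,\tag{3.6}$$
where
$$v(x)=\frac{2}{(1-x^2)\big(\pi^2+\log^2\frac{1+x}{1-x}\big)}>0,\qquad\int_0^1v\,dx=\int_{-1}^0v\,dx=\frac12.$$
The integral in (3.6) equals $-s'/s=2/((w^2-1)s)$. This follows from Cauchy's formula by collapsing the contour onto $[-1,1]$. In particular, the integral is bounded away from $w=\pm1$, up to both sides of the cut.

**Lemma 3.2.** *Let $X_0=K_1+1$. Uniformly on compact subsets of $\operatorname{Re}w\ge X_0$,*
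$$|\Phi(w)|\le M^{1-k(\operatorname{Re}w-X_0)+o(1)}.$$

*Proof.* By (3.6), $\Phi$ is analytic and $|\Phi|\le2M$ in this half-plane. Take $k_1$ and $\varepsilon_0$ as in Lemma 3.1, and consider the right semicircle $|w-X_0|=2\varepsilon_0L$.

Since $\log M=o(p)$, Cauchy's estimate on unit discs shows that $\mathcal E'=d\mathcal E/dw$ satisfies the bound (3.2) on this arc. So does $\Phi=\mathcal E'/(1+\mathcal E)$. This is immediate where $|\mathcal E|\le\frac12$. At the other points, (3.2) forces $(\log M)\operatorname{Re}w=o(p)$, and $|\Phi|\le2M$ suffices.

The subharmonic function
$$\log|\Phi|+k_1(\log M)(\operatorname{Re}w-X_0)-\log(2M)$$
is thus at most $0$ on the diameter of the half-disc and at most $o(p)$ on its arc. Seen from a fixed compact set, the arc has harmonic measure $O(1/L)$. On such a set the function is therefore at most $o(p/L)=o(\log M)$. Finally, let $k_1\to k$. ∎

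### 3.2. The obstruction from the branch cut

The roots of $\sigma$ that generate the terminal layer are poles of $\Phi$ in the right half-plane, and there may be up to $M$ of them. Their residues all have the same sign, which allows us to control them by a contour integral.

**Theorem 3.3.** *For all $\theta_0,\theta_T\in[0,1)$,*
$$\limsup_{M\to\infty}\frac{p^*(M;\theta_0,\theta_T)^2}{M\log M}\le\frac{2K}{D(\theta_T)}.$$

*Proof.* Otherwise there are schemes as in (3.1) with $kD(\theta_T)>1$. Choose $\vartheta\in(\theta_T,1)$ and $k'<k$ with $k'D(\vartheta)>1$, and use the notation of Section 2.3.

Let $\gamma_0$ be the circle $|\zeta|=\vartheta$. By (2.4), there are a slightly larger circle $\gamma_1=\{|\zeta|=\vartheta_1\}$ and a constant $c>0$ such that
$$k'P-\omega\ge c\quad\text{on }\gamma_1.\tag{3.7}$$
We regard both as circles in the right half of the $w$-plane. They surround $w=1$ and cross the cut at points $0<x_1<x_0<1$. Set
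$$I=\int_{\gamma_1}|\Phi|\,|dw|.$$

Inside $\gamma_1$, the function $R$ has no zeros. Let $n$ be its number of poles there; these all lie in $|\zeta|\le\theta_T$. By (3.6),
$$\frac1{2\pi i}\oint_{\gamma_1}\Phi\,dw=-n+\int_{x_1}^1v\,dx.$$
The last integral is a fixed number in $(0,\frac12)$. Hence $I\ge1/C$ and $n\le CI$.

Inside $\gamma_1$, the function $R'/R$ is the sum of its Cauchy integral over $\gamma_1$ and $n$ terms $-1/(w+\nu_j)$. The circle $\gamma_0$ has a fixed positive distance from $\gamma_1$ and from these poles. Since $\Phi-R'/R$ is bounded on both circles, we obtain
$$\sup_{\gamma_0}|\Phi|\le CI.\tag{3.8}$$

For small $\varepsilon>0$, define
$$Z=G_{k',M}\,(1+w)^{-\lceil\varepsilon\log M\rceil}.$$
Let $\Omega$ be the rectangle $\varepsilon<\operatorname{Re}w<X$, $|\operatorname{Im}w|<Y$, with the closed disc bounded by $\gamma_0$ removed. We take $X>X_0$ and then $Y$ so large that the rectangle contains $\gamma_1$ and
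$$1+k'X-k(X-X_0)<0,\qquad1+k'X-\varepsilon\log Y<0.$$
Below, $C$ is independent of $\varepsilon,X,Y$, whereas $C_\varepsilon$ may depend on them.

We bound $Z\Phi$ on $\partial\Omega$ by means of (2.3) and (2.5).

- On the right side, Lemma 3.2 and the choice of $X$ give $Z\Phi=o(1)$.
- On the horizontal sides, (3.6) gives $|\Phi|\le C_\varepsilon M$, and the choice of $Y$ gives $Z\Phi=o(1)$.
- On the left side, again $|\Phi|\le C_\varepsilon M$. Here $P\le\varepsilon$ and $|\zeta|\ge\frac{1-\varepsilon}{1+\varepsilon}$, so $\omega\ge1-C\varepsilon$. Thus $|Z\Phi|\le C_\varepsilon M^{C\varepsilon}$.
- On $\gamma_0$, we have $|Z|\le1/\vartheta$, and (3.8) applies.

Altogether,
$$\mathcal B:=\sup_{\partial\Omega}|Z\Phi|\le C_\varepsilon M^{C\varepsilon}I.\tag{3.9}$$

The only singularity of $\Phi$ in $\overline\Omega$ is the segment $\mathcal J=[\varepsilon,x_0]$ of the cut. From (3.6), Fubini's theorem and the residue theorem,
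$$\int_{\mathcal J}Zv\,dx=\frac1{2\pi i}\oint_{\partial\Omega}Z\Phi\,dw,\tag{3.10}$$
$$(Z\Phi)(w)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{(Z\Phi)(t)}{t-w}\,dt+\int_{\mathcal J}\frac{Z(x)v(x)}{w-x}\,dx,\qquad w\in\Omega\setminus\mathcal J.\tag{3.11}$$
On $\mathcal J$, the density $v$ is bounded above and below, $Z$ is positive, and $|Z'/Z|\le C\log M$. Therefore (3.10) implies
$$\max_{\mathcal J}Z\le C_\varepsilon\mathcal B\log M.$$

Since $\gamma_1$ crosses $\mathcal J$ transversally, $|w-x|^{-1}$ is integrable on $\gamma_1\times\mathcal J$. Integrating the modulus of (3.11) over $\gamma_1$ and using (3.7) and (3.9), we find
$$C^{-1}M^{c-C\varepsilon}I\le\int_{\gamma_1}|Z\Phi|\,|dw|\le C_\varepsilon M^{C\varepsilon}(\log M)\,I.$$
For sufficiently small $\varepsilon$, this is impossible as $M\to\infty$. ∎

## 4. Schemes that attain the barrier

The construction has two stages. We first use $o(M)$ steps to obtain a stable scheme for which $R/s$ is very close to $1$ near $\zeta=1$. We then use the remaining steps to enforce the order conditions exactly, through a factor that has no zeros in the disc.

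For $X>1$ and $r_1>1$, let $\Delta(X,r_1)$ be the closed disc in the $\zeta$-plane with diameter $[\frac{X-1}{X+1},r_1]$.

### 4.1. An approximate scheme with few steps

**Lemma 4.1.** *Let $k'>0$ satisfy $k'D(\theta_T)<1$. There is a constant $C_0$ with the following property. For every sufficiently large $X$, there is $r_1>1$ with $\theta_0r_1<1$ such that, for all large $M$, there are real polynomials $A_1,B_1$ of degree $o(M)$ satisfying:*

1. *$A_1$ has no zeros in $|\zeta|\le r_1$;*
2. *all zeros of $B_1$ lie in $|\zeta|\le\theta_T$, and $B_1(0)=0$;*
3. *the function $\psi=\dfrac{sB_1}{(1-\zeta)A_1}-1$ satisfies $|\psi|\le M^{C_0-k'X}$ on $\Delta(X,r_1)$.*

*If $\theta_T=0$, one can take $B_1=\zeta$. One can also take $B_1=1$ in that case, dropping the condition $B_1(0)=0$.*

*Proof.* Suppose first that $\theta_T>0$. Choose $\vartheta\in(0,\theta_T)$ and $\varepsilon\in(0,1)$ so that $k''=k'/(1-\varepsilon)$ satisfies $k''D(\vartheta)<1$. By (2.4) and continuity, there is $\phi\in(0,\pi/4)$ such that $k''P\le\omega$ on the part of the closed annulus in the sector $\Sigma=\{|\arg(-\zeta)|\le2\phi\}$.

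Let $\zeta_X=\frac{X-1}{X+1}$, with $X$ so large that $\zeta_X>\theta_T$. Take $r>1$ so close to $1$ that
$$r\vartheta<\theta_T,\qquad\theta_0r<1,\qquad\frac{r+\zeta_X}{r-\zeta_X}\ge X-1.$$
Fix $r_1\in(1,r)$ and write $\Delta=\Delta(X,r_1)$. This disc lies in the disc with diameter $[\zeta_X,r]$, so $\operatorname{Re}\frac{r+\zeta}{r-\zeta}\ge X-1$ on $\Delta$.

On the annulus $\mathcal A=\{r\vartheta<|\zeta|<r\}$, set $G(\zeta)=G_{k'',M^{1-\varepsilon}}(\zeta/r)$. Lemma 2.2 and (2.5) give
$$\begin{aligned}|G|&\le1/\vartheta&&\text{on }\Sigma\cap\mathcal A,&\qquad|1/G|&\le M^{1-\varepsilon}&&\text{on }\mathcal A,\\|1/G|&\le1&&\text{on }|\zeta|=r\vartheta,&|1/G|&\le M^{C_1-k'X}&&\text{on }\Delta,\end{aligned}\tag{4.1}$$
where $C_1=1+2k'/(1-\vartheta)$ does not depend on $X$.

The functions
$$\chi_1=\log\frac s{1-\zeta},\qquad\chi_2=\log\zeta$$
are analytic off the negative axis and real on the positive axis. We approximate them on $\Delta$ by functions that are single-valued in $\mathcal A$, using the standard $\bar\partial$-correction of a cutoff.

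Let $\varphi$ be a smooth even function of $\arg\zeta$ with values in $[0,1]$, equal to $0$ for $|\arg(-\zeta)|\le\phi$ and to $1$ outside $\Sigma$. Given $\varepsilon_1\in(0,1)$, Runge's theorem provides real polynomials $\Pi_j$, independent of $M$, such that
$$|\chi_j-\Pi_j|\le\varepsilon_1\quad\text{on }\overline{\mathcal A}\cap\{|\arg(-\zeta)|\ge\phi\}.$$
For $j=1,2$, define
$$g_j(\zeta)=\Pi_j+\varphi\,(\chi_j-\Pi_j)-\frac1{\pi G(\zeta)}\iint_{\mathcal A}\frac{G(t)\,(\chi_j-\Pi_j)(t)\,\bar\partial\varphi(t)}{\zeta-t}\,d^2t,\tag{4.2}$$
where $d^2t$ is area measure.

Since $1/(\pi\zeta)$ is a fundamental solution of $\bar\partial$, the function $g_j$ is analytic in $\mathcal A$. It is continuous up to the inner circle and, by symmetry, real on the real axis. The integrand is supported in $\Sigma$, so the integral is bounded by $C\varepsilon_1$, with $C$ independent of $\varepsilon_1$. Hence (4.1) gives
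$$\begin{aligned}|g_j-\Pi_j|&\le C\varepsilon_1M^{1-\varepsilon}&&\text{on }\mathcal A,\\|g_j-\Pi_j|&\le C\varepsilon_1&&\text{on }|\zeta|=r\vartheta,\\|g_j-\chi_j|&\le CM^{C_1-k'X}&&\text{on }\Delta.\end{aligned}\tag{4.3}$$

Fix $\vartheta_1\in(r\vartheta,\theta_T)$ and let $\kappa=\log(\theta_T/\vartheta_1)$. We use the superscripts $-$ and $+$ for the parts of a Laurent series with negative and nonnegative powers. The second line of (4.3) and Cauchy's coefficient estimates give $|g_j^-|\le C\varepsilon_1$ on $|\zeta|\ge\vartheta_1$. We now fix $\varepsilon_1$ so that this bound is at most $\kappa/8$.

Set $n=\lceil\log^2M\rceil$ and $g=g_1+ng_2$. Then
$$|g^-|\le n\kappa/4\quad(|\zeta|\ge\vartheta_1),\qquad|g^+|\le CnM^{1-\varepsilon}\quad(|\zeta|<r).$$
Let $A_1$ be the Taylor polynomial of $e^{g^+}$ of degree $\lceil M^{1-\varepsilon/2}\rceil$. Let $B_1$ be $\zeta^n$ times the Taylor polynomial of degree $n-1$ of $e^{-g^-}$ in the variable $1/\zeta$. In particular, $B_1(0)=0$. Cauchy's estimates give
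$$\big|\zeta^{-n}B_1e^{g^-}-1\big|\le Ce^{-n\kappa/2}\qquad(|\zeta|\ge\theta_T),$$
$$\big|A_1e^{-g^+}-1\big|\le C\exp\Big(CnM^{1-\varepsilon}-M^{1-\varepsilon/2}\log\frac r{r_1}\Big)\qquad(|\zeta|\le r_1).$$

Both bounds decay faster than every power of $M$, which proves (1) and (2). They also show that $1+\psi$ equals $e^{\chi_1+n\chi_2-g}$ on $\Delta$, up to a relative error with the same decay. When $k'X>C_1+1$, the last line of (4.3) now gives (3) with $C_0=C_1+1$.

If $\theta_T=0$, choose $\varepsilon$ with $k''=k'/(1-\varepsilon)<1$, and choose $r,r_1$ as above without the condition involving $\vartheta$. Replace $\mathcal A$ by the disc $|\zeta|<r$, and set
$$G(\zeta)=M^{(1-\varepsilon)\left(k''\frac{r+\zeta}{r-\zeta}-1\right)}.$$
The bounds (4.1) on $\mathcal A$ and on $\Delta$ hold with $C_1=1+k'$. Since $k''<1$, we have $|G|\le1$ on a fixed neighborhood of $[-r,0]$ disjoint from $\Delta$.

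Take a smooth cutoff $\varphi$, symmetric about the real axis, that vanishes near $[-r,0]$ and equals $1$ outside this neighborhood. Formula (4.2) with $\Pi_j=0$ gives functions $g_j$ analytic in the whole disc. They satisfy $|g_j|\le CM^{1-\varepsilon}$ and the last line of (4.3). For $n\in\{0,1\}$, take $B_1=\zeta^n$ and $g=g^+=g_1+ng_2$, and define $A_1$ as before. The same estimates complete the proof. ∎

### 4.2. Enforcing the order conditions

The correction will be a polynomial in
$$\eta=\frac{\zeta-\theta_0}{1-\theta_0\zeta}=\frac{w-K}{w+K}.$$
This map preserves the unit disc, and its pole corresponds to the admissible root $\theta_0$ of $\sigma$.

**Lemma 4.2.** *Fix $\Delta=\Delta(X,r_1)$ with $\theta_0r_1<1$. Let $m\to\infty$ and $p^2=O(m\log m)$. For every $\psi$ that is analytic near $\Delta$ and real on the real axis, there is a real polynomial $q$ of degree at most $m$ such that $q(\eta)=\psi+O((1-\zeta)^p)$ and*
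$$\max_{|\eta|\le1}|q|\le Cm\exp\Big(\frac{p^2(X+K)}{2Km}\Big)\max_\Delta|\psi|,$$
*with $C$ independent of $m$ and $\psi$.*

*Proof.* Put $y=1/(1-\eta)=(w+K)/(2K)$. In the $y$-plane, $\Delta$ is the closed exterior of a fixed circle $\Gamma$. This circle surrounds $0$ and lies in $\operatorname{Re}y\le(X+K)/(2K)$. Near infinity, write $\psi=\sum_j\psi_jy^{-j}$. For $q=\sum_{x=0}^mq_x\eta^x$, the required conditions are
$$\sum_{x=0}^mq_x(-1)^j\binom xj=\psi_j,\qquad0\le j<p.\tag{4.4}$$

We use the discrete Chebyshev polynomials
$$Q_n(x)=\sum_{j=0}^nc_{n,j}(-1)^j\binom xj,\qquad c_{n,j}=\frac{(-n)_j(n+1)_j}{(-m)_j\,j!},\qquad0\le n\le m,$$
where $(\cdot)_j$ is the rising factorial. These are the Hahn polynomials with both parameters zero, and they are orthogonal for counting measure on $\{0,\dots,m\}$ [9, §9.5]. Since $Q_n(0)=1$, their norms are at least $1$.

Let $J_n(y)=\sum_{j=0}^nc_{n,j}y^j$. Since $c_{n,n}\ne0$, (4.4) is equivalent to
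$$\sum_xq_xQ_n(x)=\Lambda_n:=\frac1{2\pi i}\oint_\Gamma\psi J_n\frac{dy}y,\qquad0\le n<p.$$
A real solution is $q_x=\sum_{n<p}\Lambda_nQ_n(x)/\|Q_n\|^2$. By the Cauchy–Schwarz inequality,
$$\sum_x|q_x|\le\sqrt{(m+1)p}\,\max_{n<p}|\Lambda_n|.$$
With $\lambda=n(n+1)/m\le p^2/m$, it therefore suffices to prove that
$$|J_n(y)|\le3e^{\lambda\operatorname{Re}y}\qquad(y\in\Gamma,\ n<p).\tag{4.5}$$

The coefficients satisfy $(j+1)(m-j)c_{n,j+1}=(n(n+1)-j(j+1))c_{n,j}$. For large $m$ we have $p\le m/2$, so $0\le c_{n,j}\le(2\lambda)^j/j!$. The recurrence also gives
$$J_n'=\lambda J_n+m^{-1}\big(y(1-y)J_n''-2yJ_n'\big).$$
Thus $W=e^{-\lambda y}J_n$ satisfies $W(0)=1$ and
$$mW'=y(1-y)(W''+2\lambda W'+\lambda^2W)-2y(W'+\lambda W).$$

Write $\|W\|_t=\max_{|y|\le t}|W|$, and recall that $\lambda=O(\log m)$. For fixed $t<t'$ and large $m$, Cauchy's estimates and integration from $0$ give
$$\|W\|_t\le1+m^{-1/2}\|W\|_{t'}.$$
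Choose $t$ so that $\Gamma\subset\{|y|\le t\}$. The coefficient bound gives $\|W\|_{t+1}\le e^{3\lambda(t+1)}\le m^{l/2}$ for some fixed integer $l\ge1$. Applying the preceding inequality $l$ times, with radii spaced by $1/l$, gives $\|W\|_t\le3$. This proves (4.5). ∎

**Theorem 4.3.** *Let $\theta_0,\theta_T\in[0,1)$ and $0<k<1/D(\theta_T)$. For all large $M$, there is an explicit, strongly stable, $(\theta_0,\theta_T)$-localized $M$-step scheme of order at least*
$$p=\big\lfloor\sqrt{2kKM\log M}\big\rfloor.$$
*If $\theta_T=0$, there is also an implicit scheme with the other stated properties.*

*Proof.* Choose $k'\in(k,1/D(\theta_T))$, and let $C_0$ be as in Lemma 4.1. Fix $X$ large enough for that lemma and for
$$1+k(X+K)+C_0-k'X<0.$$
Take $r_1,A_1,B_1,\psi$ from Lemma 4.1, and set $m=M-1-\deg A_1-\deg B_1$. Then $m\sim M$ and $p^2/(2Km)=(k+o(1))\log M$. Lemma 4.2 gives a polynomial $q$ with
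$$\max_{|\eta|\le1}|q|\le M^{1+k(X+K)+C_0-k'X+o(1)}<1.$$
Define
$$a(\zeta)=(1-\zeta)A_1(\zeta)(1-\theta_0\zeta)^m\big(1+q(\eta)\big),\qquad b(\zeta)=B_1(\zeta)(1-\theta_0\zeta)^m.\tag{4.6}$$

These are real polynomials of degree at most $M$. The only zero of $a$ in the closed unit disc is the simple zero at $1$. Hence $\alpha_0\ne0$ and the scheme is strongly stable. The polynomial $b$ satisfies (2.1) and $b(0)=0$, so the scheme is localized and explicit. Finally,
$$\frac Rs=\frac{1+q(\eta)}{1+\psi}=1+O((1-\zeta)^p),$$
which is (2.2). For $\theta_T=0$, the choice $B_1=1$ gives the implicit scheme. ∎

## 5. Consequences and numerical values

### 5.1. The maximal order

Theorems 3.3 and 4.3 together prove (1.3). Since $p^*$ is nondecreasing in $M$, that relation can be inverted.

**Theorem 5.1.** *For all $\theta_0,\theta_T\in[0,1)$,*
$$\lim_{M\to\infty}\frac{p^*(M;\theta_0,\theta_T)}{\sqrt{M\log M}}=c(\theta_0,\theta_T):=\sqrt{\frac{2(1+\theta_0)}{(1-\theta_0)D(\theta_T)}}.$$
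*Equivalently, the least number of steps of a zero-stable, $(\theta_0,\theta_T)$-localized scheme of order at least $p$ is*
$$(1+o(1))\,\frac{(1-\theta_0)D(\theta_T)}{4(1+\theta_0)}\,\frac{p^2}{\log p}\qquad(p\to\infty).$$
*Both statements remain true within the class of explicit, strongly stable schemes.*

The next statement applies, in particular, to every zero-stable family with $p\ge M$.

**Corollary 5.2.** *If zero-stable $M$-step schemes have orders $p_M$ with $p_M/\sqrt{M\log M}\to\infty$, then the distance from the unit circle to the nearest root of $\sigma$ tends to zero.*

*Proof.* Otherwise a subsequence is $(\theta,\theta)$-localized for a fixed $\theta<1$, contrary to Theorem 3.3. ∎

The case $\theta_0=\theta_T=0$ describes schemes whose discovery kernel is trivial, so that no auxiliary conditions are needed.

**Corollary 5.3.** *Fix $j\in\{0,1\}$. The maximal order of a zero-stable formula*
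$$\sum_{m=0}^M\alpha_m\boldsymbol x_{n-m}=h\boldsymbol f(\boldsymbol x_{n-j})$$
*is asymptotic to $\sqrt{2M\log M}$. Thus zero-stable backward ($j=0$) and look-ahead ($j=1$) formulas of order at least $p$ exist for every $p$, and the shortest have $(1+o(1))\,p^2/(4\log p)$ steps.*

*Proof.* These schemes are $(0,0)$-localized, so Theorem 3.3 applies. Conversely, (4.6) gives $b=\zeta^j$ when $\theta_0=\theta_T=0$. ∎

### 5.2. One-sided and two-sided layers

Table 5.1 compares one-sided layers, as for the A-B schemes in [11], with two-sided layers, as for the A-M schemes. The entries are evaluated from (1.2).

**Table 5.1.** Values of the barrier constant.

| $\theta$ | $0$ | $1/10$ | $1/3$ | $1/2$ |
|---|---|---|---|---|
| $D(\theta)$ | $1$ | $0.230$ | $4.51\times10^{-3}$ | $3.73\times10^{-5}$ |
| one-sided, $c(\theta,0)$ | $1.41$ | $1.56$ | $2$ | $2.45$ |
| two-sided, $c(\theta,\theta)$ | $1.41$ | $3.26$ | $29.8$ | $401$ |

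Let $\ell=1/\log(1/\theta)$ be the width of the layer. As $\ell\to\infty$, we have $(1+\theta)/(1-\theta)\sim2\ell$, and (1.2) gives $D(\theta)\sim4\pi^2\ell e^{-\pi^2\ell}$. Therefore
$$c(\theta,0)\sim2\sqrt\ell,\qquad c(\theta,\theta)\sim\pi^{-1}e^{\pi^2\ell/2}.$$
The gain from the terminal layer requires few modes. The discovery polynomials in (4.6) have fewer than $\lceil\log^2M\rceil$ roots outside the unit circle.

These constants describe the limit $M\to\infty$ at fixed rates. Since $p\le M+2$ always holds, a large constant also means that the asymptotic regime begins late. The table should not be read as a prediction for small step numbers.

## 6. Conclusion

We determined the asymptotically maximal order of an LMM that is zero-stable and has discovery boundary layers of prescribed width. Either requirement alone permits order $M$ with $M$ steps. Together they reduce the maximal order to $(c(\theta_0,\theta_T)+o(1))\sqrt{M\log M}$, and explicit, strongly stable schemes attain this value. The initial layer enters the constant through a local extremal problem at the principal root. The terminal layer enters through the Poisson kernel of an annulus, which accounts for its much larger effect.

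The proofs give no rate of convergence in Theorem 5.1. We also have not optimized the coefficients, error constants, or stability constants of the constructed schemes, which may be large. Natural next problems are to find the exact maximal order for moderate $M$ and to treat rates that tend to $1$ as $M$ grows.
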